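\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ass}[defi]{Assumption}
\newtheorem{problem}[defi]{Problem}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{An internal model principle for robust set-point tracking of switched linear systems under arbitrary switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider set-point tracking for a switched linear system with $N$ subsystems, $n$ states, $m$ inputs and $p$ outputs, when the switching is arbitrary and the system matrices are subject to small unstructured perturbations.
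The controller is a finite-dimensional linear switched compensator that measures the state and the active mode and may be reset at the switching instants.
We show that robust convergence to a steady state with zero error can be achieved if and only if the system is stabilisable and one matrix has full row rank.
In that case the response from rest to any prescribed step with non-zero components can also be made robustly non-overshooting.
Even if only the error is required to converge, robustness forces $N(n-m)+p\le n$ and a compensator order of at least $(N-1)n+p$.
Both bounds are exact: if the first holds, almost every system admits a robust PI compensator of exactly this order.
A synthesis algorithm and two examples are given.
\end{abstract}

\section{Introduction}

Switched linear systems describe plants whose dynamics change abruptly, for instance through gear shifts, power electronics or actuator faults.
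Their stability under arbitrary switching has been studied in depth \cite{Lib,SWMWK}.
One line of design methods stabilises them by assigning common eigenvectors with mode-dependent state feedback \cite{HB,HGWTR}, and has recently been extended to design from data \cite{GSHW}.

Wulff, Honecker, Schmid and Reger \cite{WHSR} apply this approach to set-point tracking.
Building on methods for linear time-invariant (LTI) systems \cite{SN,NTSF}, they design non-overshooting and monotonic step responses for two subsystems whose dimensions satisfy $n+p<2m$, and leave the case of more subsystems open.
Their controller computes a steady state shared by the subsystems from the model, and holds it by feedforward.
If the model is slightly wrong, the subsystems in general pull the state towards different equilibria, and the error does not converge.

For LTI systems the remedy is integral action, and its scope is known exactly \cite{Dav,FW}.
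With the state measured, robust set-point tracking is possible if and only if the plant is stabilisable and its Rosenbrock matrix has full row rank at the origin.
This requires $m\ge p$, and the compensator needs an internal model of order $p$.
In this paper we determine what replaces these statements under arbitrary switching.

Shared steady states are used in \cite{WWS} to avoid switching transients.
Output regulation of switched systems has been studied by geometric methods \cite{ZPC}, and with controller resets under average dwell time \cite{YW}.
A robust design for switching networks is given in \cite{WH}, assuming that the regulator equations have a common solution.
Closest to our question is the theory for linear systems with periodic state jumps \cite{MT,CGMS,DeC}.
There the internal model has to reproduce the zero dynamics of the plant.
Robustness is therefore obtained for a special class of plants \cite{CGMS}, or by identifying the zero dynamics from data \cite{DeC}.
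To our knowledge, neither an exact solvability condition nor the size of the internal model is known for arbitrary switching.

We consider any number $N$ of subsystems, perturbed independently and without structure.
The compensators are linear and finite-dimensional, measure the state and the mode, and may have linear resets.
For this class we prove the following.
\begin{enumerate}
\item Robust convergence to a steady state with zero error is possible if and only if the system is stabilisable and the matrix $S$ in \eqref{eq:S} has full row rank (Theorem~\ref{thm:solv}).
\item If merely the error converges robustly, with bounded states, then
\[
N(n-m)+p\le n\qquad\text{and}\qquad \nu\ge (N-1)n+p,
\]
where $\nu$ is the order of the compensator.
This holds even if the switching is periodic and arbitrarily slow.
If the first inequality is satisfied, the second is attained for almost every system (Theorem~\ref{thm:order}).
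\item Under the conditions of item 1, the response from rest to a prescribed step with non-zero components can be made robustly non-overshooting (Theorem~\ref{thm:over}).
For $N\ge2$ it can never be made robustly monotonic (Proposition~\ref{prop:mono}).
\end{enumerate}
For $N=1$ the two inequalities are the classical ones.
For $N=2$ the first reads $n+p\le 2m$.
Up to the case of equality, the dimension assumption of \cite{WHSR} is thus forced on every robust linear design, whether or not it assigns eigenvectors.
In particular, no pair of single-input subsystems of order two or more admits a robust compensator of this class.

The paper is organised as follows.
Section~\ref{sec:problem} defines the problems.
Section~\ref{sec:nec} derives the necessary conditions, and Section~\ref{sec:design} constructs two compensators.
Section~\ref{sec:main} contains the main theorems and an algorithm, and Section~\ref{sec:ex} gives examples.

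\section{Problem Definition}\label{sec:problem}

\subsection{Switched linear system}

Let $\I=\{1,\dots,N\}$ and consider
\begin{equation}\label{eq:plant}
\Sigma:\qquad \dot x=A_{\sigma}x+B_{\sigma}u,\qquad y=Cx,
\end{equation}
where $A_q\in\R^{n\times n}$, each $B_q\in\R^{n\times m}$ has full column rank, and $C\in\R^{p\times n}$ has full row rank $p\ge1$.
The switching signal $\sigma:[0,\infty)\to\I$ is \emph{admissible} if it is right-continuous and has finitely many switches in each bounded interval.
Its current value, the active mode, is known, but its future is not.
For a constant reference $r\in\R^p$ the error is $e=r-y$.
We write $|\cdot|$ for Euclidean norms and the induced matrix norms, and $\col$ for vertical stacking.

\subsection{Linear switched compensators}

A \emph{compensator of order $\nu$} has a state $\xi\in\R^\nu$ and is given by
\begin{equation}\label{eq:comp}
\begin{aligned}
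\dot\xi&=K_\sigma\xi+L_\sigma x+J_\sigma r,\qquad u=H_\sigma\xi+F_\sigma x+G_\sigma r,\\
\xi(t)&=R_{ji}\col\big(x(t),\xi(t^-),r\big)\quad\text{at a switch from $i$ to $j$.}
\end{aligned}
\end{equation}
It is \emph{reset-free} if the last line is always $\xi(t)=\xi(t^-)$.
The control law of \cite{WHSR} is the case $\nu=0$.
Resets are a standard device in switched control \cite{HM}.

\begin{remark}\label{rem:vel}
A law with continuous state $\xi$ and an additional term $V_\sigma\dot x$ in $\dot\xi$ belongs to the class \eqref{eq:comp}.
Indeed, the state $\xi-V_\sigma x$ obeys an equation without $\dot x$, and jumps by $(V_i-V_j)x$ at a switch from $i$ to $j$.
No signal has to be differentiated.
Such velocity forms are familiar from gain scheduling \cite{KPKC}.
\end{remark}

\begin{defi}
The system $\Sigma$ is \emph{stabilisable} if some compensator makes the closed loop with $r=0$ exponentially stable, uniformly over all admissible $\sigma$.
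It is \emph{quadratically stabilisable} if there are $P\succ0$ and $F_q$ such that
\begin{equation}\label{eq:lmi}
Q_q+Q_q^\top\prec0,\qquad Q_q:=(A_q+B_qF_q)P,\qquad q\in\I.
\end{equation}
\end{defi}

\subsection{Robust set-point tracking}

\begin{defi}
A compensator achieves \emph{output tracking} for a given system if there is a constant $c$ such that, for all $r$, all initial states $(x_0,\xi_0)$ and all admissible $\sigma$,
\begin{equation}\label{eq:bound}
\sup_{t\ge0}\big(|x(t)|+|\xi(t)|\big)\le c\,\big(|x_0|+|\xi_0|+|r|\big)
\qquad\text{and}\qquad e(t)\to0 .
\end{equation}
It achieves \emph{steady-state tracking} if in addition $x(t)$ always converges.
A property holds \emph{robustly} if, for some $\varepsilon>0$, the same compensator achieves it for all systems $(A_q+\Delta A_q,B_q+\Delta B_q,C)$ with constant perturbations $|\Delta A_q|,|\Delta B_q|\le\varepsilon$.
\end{defi}

\begin{problem}{\bf Robust output tracking.}\label{prob:out}
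Given $\Sigma$, find a compensator that achieves output tracking robustly.
\end{problem}

\begin{problem}{\bf Robust steady-state tracking.}\label{prob:ss}
Given $\Sigma$, find a compensator that achieves steady-state tracking robustly.
\end{problem}

Problem~\ref{prob:ss} is the robust version of the convergence requirement in \cite{WHSR}.
We do not ask for uniform exponential stability, because it is incompatible with either problem when $N\ge2$ (Proposition~\ref{prop:mono}).
Our designs satisfy instead
\begin{equation}\label{eq:L1}
\int_0^\infty\big(|\dot x|+|e|\big)\,dt\le c\,\big(|x_0|+|\xi_0|+|r|\big),
\end{equation}
with $c$ independent of $\sigma$ and of the perturbation.

Keeping $C$ fixed is no restriction if $y$ is measured along with $x$.
Complete $C$ to an invertible matrix $\col(C,C')$ and use $\col(y,C'x)$ as the state.
A small perturbation of $C$ then becomes a small perturbation of the $A_q$ and $B_q$.

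\subsection{Common steady state}

A state $x$ with $Cx=r$ is held in each subsystem by a constant input $u_q$ precisely when $S\col(x,u_1,\dots,u_N)=\col(0,r)$, where
\begin{equation}\label{eq:S}
S:=\begin{bmatrix}
A_1&B_1& & \\
\vdots& &\ddots& \\
A_N& & &B_N\\
C&0&\cdots&0
\end{bmatrix}\in\R^{(Nn+p)\times(n+Nm)} .
\end{equation}
For $N=2$ this is the steady-state equation of \cite{WHSR}.
The matrix $S$ has at least as many columns as rows if and only if
\begin{equation}\label{eq:dim}
N(n-m)+p\le n .
\end{equation}
The same count without outputs appears in \cite{HB} as a condition for assigning a common eigenvector.

\section{Necessary conditions for robust tracking}\label{sec:nec}

\subsection{Stabilisability and the rank condition}

\begin{prop}\label{prop:rank}
If Problem~\ref{prob:ss} is solvable, then $\Sigma$ is stabilisable and $S$ has full row rank.
\end{prop}

\begin{proof}
Apply \eqref{eq:bound} with $r=0$ to the system with matrices $A_q+\varepsilon I$, and multiply its solutions by $e^{-\varepsilon t}$.
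This gives the solutions of $\Sigma$ with the compensator in which $K_q$ is replaced by $K_q-\varepsilon I$.
Hence $\Sigma$ is stabilisable.

Now let $|r|=1$, take small vectors $d_1,\dots,d_N\in\R^n$, and perturb $A_q$ to $A_q+d_qr^\top C$.
Let $\sigma$ cycle through all modes, spending one time unit in each.
Then $x(t)\to x_*$ with $Cx_*=r$.
Integrating the state equation over the intervals of mode $q$ and passing to the limit gives $A_qx_*+d_q\in\im B_q$.
Thus $\col(-d_1,\dots,-d_N,r)\in\im S$, and these vectors span $\R^{Nn+p}$.
\end{proof}

This argument does not apply to Problem~\ref{prob:out}, where the state may keep moving in the set $Cx=r$.
The next two subsections treat that case.

\subsection{Error-nulling subspaces}

We fix a compensator and the matrices $B_q$ and $C$, and regard $A=(A_1,\dots,A_N)$ as a variable.
Every solution of Problem~\ref{prob:out} satisfies the following weaker assumption.

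\begin{ass}\label{ass:weak}
There are $\tau>0$ and a non-empty open set $\mathcal A$ of tuples $A$ with the following property.
For every $A\in\mathcal A$, every $r$, and every periodic $\sigma$ whose switching instants are at least $\tau$ apart, all closed-loop solutions are bounded and satisfy $e(t)\to0$.
\end{ass}

Fix a unit vector $r_0\in\R^p$ and consider references $r=\theta r_0$ with $\theta\in\R$.
In the variable $\zeta=(x,\xi,\theta)$ the closed loop is $\dot\zeta=M_\sigma\zeta$, $e=E\zeta$, where
\begin{equation}\label{eq:M}
M_q=\begin{bmatrix}A_q+B_qF_q&B_qH_q&B_qG_qr_0\\ L_q&K_q&J_qr_0\\0&0&0\end{bmatrix},
\qquad E=\begin{bmatrix}-C&0&r_0\end{bmatrix}.
\end{equation}
A switch from $i$ to $j$ acts by a matrix $T_{ji}$ that does not depend on $A$ and leaves $x$ and $\theta$ unchanged.
We put $T_{ii}=I$.

A family of subspaces $(\mathcal V_q)_{q\in\I}$ is \emph{invariant} if $M_q\mathcal V_q\subset\mathcal V_q$ and $T_{ji}\mathcal V_i\subset\mathcal V_j$ for all $q,i,j$.
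Let $(\mathcal N_q)$ be the largest invariant family in $\ker E$.
Then $\zeta\in\mathcal N_q$ if and only if
\begin{equation}\label{eq:null}
Ee^{t_kM_{q_k}}T_{q_kq_{k-1}}\cdots T_{q_1q_0}e^{t_0M_{q_0}}\zeta=0
\end{equation}
for all mode sequences with $q_0=q$ and all $t_i\ge0$.
By analyticity it suffices to test $t_i\ge\tau$.

\begin{lemma}\label{lem:null}
Under Assumption~\ref{ass:weak}, for every $A\in\mathcal A$ the subspace $\mathcal N_1$ contains a vector with $\theta=1$.
\end{lemma}

\begin{proof}
Call a switching signal on a bounded interval a \emph{cycle} if it starts and ends in mode $1$ and each of its constant pieces has length at least $\tau$.
For a cycle $\pi$, let $\Phi_\pi$ be its transition matrix, and let $\mathcal K(\pi)$ be the subspace of initial states for which $e$ vanishes throughout $\pi$.
By \eqref{eq:null}, $\mathcal N_1=\bigcap_\pi\mathcal K(\pi)$.

Choose $\pi$ with $\dim\mathcal K(\pi)$ minimal.
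If $\pi\pi'$ denotes $\pi$ followed by another cycle $\pi'$, then $\mathcal K(\pi\pi')\subset\mathcal K(\pi)$, so the two spaces are equal.
Hence $\Phi_\pi\mathcal K(\pi)\subset\mathcal K(\pi')$ for all $\pi'$, that is, $\Phi_\pi\mathcal K(\pi)\subset\mathcal N_1$.

Repeat $\pi$ periodically from a state $\zeta_0$ with $\theta=1$.
The bounded sequence $\Phi_\pi^k\zeta_0$ has a limit point $\zeta_*$, which lies in $\mathcal K(\pi)$ because $e(t)\to0$.
The vector $\Phi_\pi\zeta_*$ has the required properties.
\end{proof}

The next lemma says that, for a generic plant, the dynamics hidden from the error can only have eigenvalues supplied by the compensator or the reference.
Define the polynomials
\[
\chi_q(s):=\big(s\det(sI-K_q)\big)^{n+\nu+1},
\]
which do not depend on $A$.

\begin{lemma}\label{lem:gen}
For all $A$ outside a proper algebraic set, and all $q\in\I$:
\begin{enumerate}
\item[(a)] $\chi_q(M_q)\,\mathcal N_q=\{0\}$;
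\item[(b)] if $d\in\R^n$ and $EM_q^k\col(d,0,0)=0$ for all $k\ge0$, then $d=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the claim fails, $M_q$ has a complex eigenvector $(x,\xi,\theta)\in\ker E$ with an eigenvalue $s$ such that $\chi_q(s)\ne0$.
Then $\theta=0$ and $\xi=(sI-K_q)^{-1}L_qx$.
Therefore $x\ne0$, $Cx=0$ and
\[
A_qx=\big(sI-B_qF_q-B_qH_q(sI-K_q)^{-1}L_q\big)x .
\]
This is impossible if $p=n$.
Otherwise, for given $s$ and a given line $\mathbb Cx\subset\ker C$, these are $n$ independent affine conditions on $A_q\in\mathbb C^{n\times n}$.
The triples $(s,\mathbb Cx,A_q)$ thus form a complex variety of dimension
\[
1+(n-p-1)+(n^2-n)=n^2-p<n^2 .
\]
Its projection to the $A_q$-space lies in the zero set of a non-zero polynomial.

(b) The claim holds whenever the first $n$ columns of $\col(E,EM_q,\dots,EM_q^{n-1})$ are independent.
This is a condition on minors, so one example suffices.
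Take $A_q=\lambda D$ with $(C,D)$ observable.
As $\lambda\to\infty$, the first $n$ columns of $\lambda^{-k}EM_q^k$ converge to $-CD^k$, so the condition holds for large $\lambda$.
\end{proof}

\subsection{Number of inputs and order of the compensator}

We now turn robustness into an algebraic property of $A$.
That property extends to all plants, including highly unstable ones, and there it can be examined directly.

\begin{prop}\label{prop:inputs}
Assumption~\ref{ass:weak} implies \eqref{eq:dim}.
\end{prop}

\begin{proof}
\emph{Step 1: extension to all $A$.}
For any $A$, let $(\mathcal V_q(A))$ be the largest invariant family with $\mathcal V_q(A)\subset\ker E\cap\ker\chi_q(M_q)$.
Let $(\mathcal V_q^0)$ be the largest invariant family on which $x=0$ and $\theta=0$.
The latter does not depend on $A$, because $M_q\zeta$ is independent of $A$ when $x=0$.
On $\mathcal V^0_q$ the matrix $M_q$ acts as $K_q$, so $\mathcal V_q^0\subset\mathcal V_q(A)$.

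For $A\in\mathcal A$ outside the exceptional set of Lemma~\ref{lem:gen} we have $\mathcal V_q(A)=\mathcal N_q$.
Lemma~\ref{lem:null} then gives
\begin{equation}\label{eq:jump}
\dim\mathcal V_1(A)>\dim\mathcal V_1^0 .
\end{equation}
The space $\mathcal V_1(A)$ is the common kernel of all matrices $E\Psi$ and $\chi_{q_k}(M_{q_k})\Psi$, where
\[
\Psi=M_{q_k}^{a_k}T_{q_kq_{k-1}}\cdots T_{q_1q_0}M_{q_0}^{a_0},\qquad q_0=1,\quad a_i\in\{0,1,2,\dots\}.
\]
Their entries are polynomials in $A$, so \eqref{eq:jump} is equivalent to the vanishing of a set of minors that are polynomial in $A$.
These vanish on a non-empty open set.
Hence \eqref{eq:jump} holds for \emph{every} $A$.

\emph{Step 2: choice of a plant.}
Suppose that \eqref{eq:dim} fails.
Then $\mathcal X:=\{x:Cx\in\R r_0\}$ has dimension $n-p+1\le N(n-m)$.
So $N$ subspaces of codimension $n-m$ in general position have no common non-zero vector in $\mathcal X$.
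Choose invertible matrices $D_q$ that map these subspaces onto $\im B_q$.
Then
\begin{equation}\label{eq:norm}
x\mapsto\max_{j\in\I}\ \dist(D_jx,\im B_j)
\end{equation}
is a norm on $\mathcal X$.
Put $A_q=\lambda D_q$ with $\lambda$ large, and write $\mathcal V_q=\mathcal V_q(A)$.
The positive constants $c_i$ below do not depend on $\lambda$.

\emph{Step 3: $M_q$ is bounded on $\mathcal V_q$, uniformly in $\lambda$.}
Write $\zeta=(x,\eta)$ with $\eta=(\xi,\theta)$, and $M_q\zeta=(x',\eta')$.
By \eqref{eq:M},
\begin{equation}\label{eq:prime}
x'=\lambda D_qx+B_qu,\qquad |u|\le c_1|\zeta|,\qquad|\eta'|\le c_1|\zeta| .
\end{equation}
For large $\lambda$, the inequality $|x|\ge|\eta|$ implies $|x'|\ge c_2\lambda|x|\ge|\eta'|$.
If also $\zeta\neq0$, then $|M_q^k\zeta|$ grows at least like $(c_2\lambda)^k$.
This is impossible for $\zeta\in\ker\chi_q(M_q)$ once $c_2\lambda$ exceeds the moduli of the roots of $\chi_q$.
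Thus $|x|\le|\eta|$ on $\mathcal V_q$.
Applying this to $M_q\zeta\in\mathcal V_q$ gives
\[
|M_q\zeta|\le2|\eta'|\le2c_1|\zeta|\qquad\text{for all }\zeta\in\mathcal V_q.
\]

\emph{Step 4: contradiction.}
Let $\kappa\ge0$ be the least constant with $|x|\le\kappa|\zeta|$ on all the $\mathcal V_q$.
For $\zeta\in\mathcal V_j$, \eqref{eq:prime} and Step 3 give
\[
\lambda\dist(D_jx,\im B_j)\le|x'|\le\kappa|M_j\zeta|\le2c_1\kappa|\zeta| .
\]
If $\zeta\in\mathcal V_i$, then $x\in\mathcal X$, and for each $j$ the vector $T_{ji}\zeta\in\mathcal V_j$ has the same component $x$.
Since \eqref{eq:norm} is a norm on $\mathcal X$, we obtain $|x|\le c_3\kappa|\zeta|/\lambda$.
For $\lambda>c_3$ this forces $\kappa=0$.
So $x=0$ on every $\mathcal V_q$, and then $\theta r_0=Cx=0$ as well.
Therefore $\mathcal V_q=\mathcal V_q^0$, which contradicts \eqref{eq:jump}.
\end{proof}

\begin{prop}\label{prop:order}
Assumption~\ref{ass:weak} implies $\nu\ge(N-1)n+p$.
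\end{prop}

\begin{proof}
Fix $A\in\mathcal A$ outside the exceptional set of Lemma~\ref{lem:gen}.
For $d=(d_1,\dots,d_N)\in\R^{Nn}$, connect the compensator to
\begin{equation}\label{eq:bias}
\dot x=A_\sigma x+B_\sigma u+d_\sigma .
\end{equation}
Let $\mathcal Z$ be the vector space of triples $(x_0,\xi_0,d)$ for which this loop, with $r=0$, has $y\equiv0$ for all admissible $\sigma$ with $\sigma(0)=1$.

For small $d$ the tuple $(A_q+d_qr_0^\top C)_{q\in\I}$ lies in $\mathcal A$.
By Lemma~\ref{lem:null}, its closed loop with $r=r_0$ has an initial state from which $y\equiv r_0$ for all such $\sigma$.
Along these solutions $r_0^\top Cx\equiv1$, so they also solve \eqref{eq:bias}.
Subtracting the corresponding solutions for $d=0$ yields an element of $\mathcal Z$ with last component $d$.
Hence $\dim\mathcal Z\ge Nn$.

Suppose that $(0,0,d)\in\mathcal Z$.
Stay in mode $q=1$, or switch to a mode $q\neq1$ at a time tending to zero.
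This gives $E\int_0^te^{sM_q}\col(d_q,0,0)\,ds\equiv0$, so $d_q=0$ by Lemma~\ref{lem:gen}(b).
The map $(x_0,\xi_0,d)\mapsto(x_0,\xi_0)$ therefore embeds $\mathcal Z$ in $\ker C\times\R^\nu$, and $Nn\le n-p+\nu$.
\end{proof}

\subsection{Limits on the transient behaviour}

The next two results explain why we require only the uniform bound \eqref{eq:bound}, and why we allow resets.

\begin{prop}\label{prop:mono}
Let $N\ge2$ and let a compensator solve Problem~\ref{prob:out}.
For every $r\ne0$ and every initial state there are arbitrarily small perturbations for which, under some admissible $\sigma$, a component of $e$ is not monotonic.
Moreover, the closed loop with $r=0$ is not uniformly exponentially stable.
\end{prop}

\begin{proof}
Take $r_0=r/|r|$.
For $\sigma\equiv1$ choose $t_k\to\infty$ with $\zeta(t_k)\to\zeta_*$.
The limit does not depend on $A_2$, and its state component satisfies $Cx_*=r$, so $x_*\ne0$.

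Let $e^{(k)}$ be the error for the signal that switches once, at $t_k$, to mode $2$.
Then $e^{(k)}(t_k)\to0$, while $e^{(k)}(t_k+t)\to Ee^{tM_2}T_{21}\zeta_*$ for each $t\geq0$.
The derivative of this limit at $t=0$ is $-C(A_2x_*+B_2u_*)$, where $u_*$ does not depend on $A_2$.
After an arbitrarily small change of $A_2$ it is non-zero.
Then $|e^{(k)}(t_k+t)|$ has a positive limit for some $t>0$.
For large $k$ this excludes monotonic convergence of all components to zero.

Uniform exponential stability would persist under this small perturbation.
Comparison with the error-free solution given by Lemma~\ref{lem:null} would then show that $e\to0$ uniformly over all $\sigma$ with $\sigma(0)=1$.
The errors $e^{(k)}$ contradict this.
\end{proof}

\begin{prop}\label{prop:reset}
If $N\ge2$ and $m<n$, no reset-free compensator solves Problem~\ref{prob:ss}.
\end{prop}

\begin{proof}
Suppose that one does, for all $A$ in an open set $\mathcal A$.
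Fix $A\in\mathcal A$ and let $M(\mu)=(1-\mu)M_1+\mu M_2$ for $\mu\in[0,1]$.
For continuous $\mu(t)$, the transition matrices of $\dot\zeta=M(\mu(t))\zeta$ are limits of those generated by fast switching between modes $1$ and $2$.
By \eqref{eq:bound} they are uniformly bounded.
Hence the time average $\Pi(\mu)$ of $e^{tM(\mu)}$ exists and is bounded in $\mu$.
It is the projection onto $\ker M(\mu)$ along $\im M(\mu)$, and it preserves $\theta$.

Call $\mu$ \emph{regular} if $M(\mu)$ has the maximal rank attained on $[0,1]$.
All but finitely many $\mu$ are regular.
Let $k$ be the kernel dimension at these points and write $\det(sI-M(\mu))=s^kg(s,\mu)$.
Then $\Pi(\mu)=g(M(\mu),\mu)/g(0,\mu)$ for regular $\mu$.
This rational function is bounded, so it extends smoothly to $[0,1]$.
From now on $\Pi$ denotes the extension.
It satisfies $\Pi^2=\Pi$, $M\Pi=0$ and $\Pi\Pi'\Pi=0$.

We use Kato's adiabatic argument \cite{Kato}.
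For a regular $\mu_0$, solve
\[
\psi'=\Pi'\Pi\psi,\qquad \psi(\mu_0)=\Pi(\mu_0)\col(0,0,1).
\]
The vector $v=(I-\Pi)\psi$ obeys $v'=-\Pi'v$ and so vanishes.
Thus $M\psi=0$ and $\Pi\psi'=0$, and the last component of $\psi$ is $1$.

On an interval $[a,b]$ of regular values, $\psi_1=(M+\Pi)^{-1}\psi'$ is smooth and $M\psi_1=\psi'$.
If $\dot\mu=h$, then $\psi+h\psi_1$ solves $\dot\zeta=M(\mu)\zeta$ up to a residual $O(h^2)$, over a time $(b-a)/|h|$.
Letting $h\to0$ with either sign, we find admissible signals of length at least one that steer $\psi(a)$ arbitrarily close to $\psi(b)$, and vice versa.
Concatenate them with errors whose sum is small.
By \eqref{eq:bound}, the resulting solution visits prescribed neighbourhoods of both points at arbitrarily late times.
Since $x(t)$ converges, $\psi(a)$ and $\psi(b)$ have the same component $x$.

This component is therefore constant on $[0,1]$.
As $\psi(1)$ is an equilibrium of mode $2$,
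\begin{equation}\label{eq:adiab}
Cx=r_0,\qquad A_2x\in\im B_2 .
\end{equation}
Now choose $(A,\mu_0)\in\mathcal A\times(0,1)$ to maximise the rank of $M(\mu_0)$.
Replace $A_1$ and $A_2$ by $A_1-\mu_0\Delta$ and $A_2+(1-\mu_0)\Delta$, with $\Delta$ small.
Then $M(\mu_0)$ is unchanged and $\mu_0$ remains regular, so $x$ is unchanged.
By \eqref{eq:adiab}, $x\ne0$ and $\Delta x\in\im B_2$ for all small $\Delta$.
This contradicts $m<n$.
\end{proof}

\section{Compensator design}\label{sec:design}

\subsection{Estimation of the common steady state}\label{sec:est}

Let $\Sigma$ be stabilisable and let $S$ have full row rank.
As in offset-free control of LTI systems \cite{MB}, we estimate the model error as an offset and recompute the steady state from it.
Here each mode has its own offset, which is updated only while that mode is active.
Write $\one_q(t)$ for the indicator of $\sigma(t)=q$, and put $\one_0\equiv1$.

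By the rank condition there are linear maps $X$ and $U_q$ on $\R^{Nn}\times\R^p$ with
\[
A_qX(d,r)+B_qU_q(d,r)+d_q=0,\qquad CX(d,r)=r .
\]
To shape the error we add a filter with state $w=(w_0,\dots,w_N)$, $w_j\in\R^p$:
\begin{equation}\label{eq:filter}
\dot w_j=\alpha\big(\beta(w_0+w_\sigma)-\one_jw_j\big),\qquad \beta=\frac1{2(N+1)},\quad\alpha>0 .
\end{equation}
We abbreviate this as $\dot w=\alpha W_\sigma w$.
Almost everywhere,
\begin{equation}\label{eq:filterdec}
\frac{d}{dt}\sum_{j=0}^N|w_j|\le-\frac\alpha2\big(|w_0|+|w_\sigma|\big).
\end{equation}
Hence $w_0$, $w_\sigma$ and $\dot w$ are integrable, uniformly in $\sigma$.
In particular $w$ converges and $w_0\to0$.

For all sufficiently small $\alpha$, say $\alpha\le\alpha_0$, the identity
\[
X^{\rm f}w=-X\big(\alpha(X^{\rm f}W_jw)_{j\in\I},\,w_0\big)\qquad\text{for all }w
\]
determines a matrix $X^{\rm f}$ by contraction.
Define $U_q^{\rm f}w$ by the same right-hand side with the map $U_q$ in place of $X$.
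Then
\begin{equation}\label{eq:reg}
\begin{gathered}
A_qX^{\rm f}+B_qU^{\rm f}_q=\alpha X^{\rm f}W_q,\qquad CX^{\rm f}w=-w_0,\\
X^{\rm f}w=-X(0,w_0)+O(\alpha)|w| .
\end{gathered}
\end{equation}
The compensator consists of \eqref{eq:filter} and
\begin{equation}\label{eq:design1}
\begin{aligned}
\dot{\hat d}_q&=\one_q\,\omega,&\qquad \omega&=\dot x-A_\sigma x-B_\sigma u-\hat d_\sigma,\\
\hat x&=X(\hat d,r)+X^{\rm f}w,& \hat u_q&=U_q(\hat d,r)+U_q^{\rm f}w,\qquad u=\hat u_\sigma+v .
\end{aligned}
\end{equation}
Here $v$ is the output of a stabilising compensator with state $\xi_{\rm s}$, which receives $\tilde x=x-\hat x$ in place of $x$ and has reference zero.
By Remark~\ref{rem:vel} this design belongs to the class \eqref{eq:comp}.
We store $w_j-r$ as the filter states, so that $x_0=0$ and $\xi_0=0$ correspond to $\hat d=0$, $\xi_{\rm s}=0$ and $w_j=r$.

\begin{prop}\label{prop:design1}
For $0<\alpha\le\alpha_0$, the compensator \eqref{eq:filter}, \eqref{eq:design1} solves Problem~\ref{prob:ss} and satisfies \eqref{eq:L1}.
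\end{prop}

\begin{proof}
Consider a perturbation of size at most $\varepsilon$, and put
\[
z=(\tilde x,\xi_{\rm s}),\qquad \delta_q=\Delta A_q\hat x+\Delta B_q\hat u_q-\hat d_q .
\]
From \eqref{eq:reg} and \eqref{eq:design1},
\begin{gather*}
\dot{\tilde x}=A_\sigma\tilde x+B_\sigma v+\omega-X(\dot{\hat d},0),\qquad e=w_0-C\tilde x,\\
\omega=\delta_\sigma+\Delta A_\sigma\tilde x+\Delta B_\sigma v,\qquad
\dot\delta_q=\Delta A_q\dot{\hat x}+\Delta B_q\dot{\hat u}_q-\one_q\omega .
\end{gather*}
Hence there are $\gamma>0$ and $c\ge1$, independent of $\sigma$, $\alpha$ and $\varepsilon$, such that
\begin{align}
|z(t)|&\le\bar z(t):=ce^{-\gamma t}|z(0)|+c\int_0^te^{-\gamma(t-s)}|\omega(s)|\,ds,\label{eq:z}\\
|\omega|&\le|\delta_\sigma|+c\varepsilon|z|,\label{eq:om}\\
\dot\delta_q&=-\one_q\delta_q+f_q,\qquad |f_q|\le c\varepsilon\big(|z|+|\omega|+|\dot w|\big).\label{eq:del}
\end{align}
Integrating the derivative of $\sum_q|\delta_q|$, and integrating \eqref{eq:z}, gives
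\begin{align*}
\int_0^T|\delta_\sigma|&\le\sum_q|\delta_q(0)|+Nc\varepsilon\int_0^T\big(|z|+|\omega|+|\dot w|\big),\\
\int_0^T|z|&\le\frac c\gamma\Big(|z(0)|+\int_0^T|\omega|\Big).
\end{align*}
Insert both into the integral of \eqref{eq:om}.
For small $\varepsilon$, the multiple of $\int_0^T|\omega|$ on the right can be absorbed on the left.
So $\int_0^\infty(|\omega|+|z|)$ is at most a constant times $|x_0|+|\xi_0|+|r|$, uniformly in $\sigma$ and in the perturbation.

It follows that $\hat d$ and $\hat x$ have uniformly bounded variation and converge.
By \eqref{eq:z}, $z$ is uniformly bounded and tends to zero.
Therefore $x=\hat x+\tilde x$ converges and \eqref{eq:bound} holds.
The expressions for $\dot{\tilde x}$ and $e$ give \eqref{eq:L1}.
\end{proof}

\subsection{A PI compensator of minimal order}\label{sec:PI}

Now let $S$ have full row rank and let $P$ and $F_q$ satisfy \eqref{eq:lmi}.
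We keep one candidate input for each mode, and write $z=(x,u_1,\dots,u_N)$.
Let $Z_q$ select the $q$-th and the last block of a vector in $\R^{Nn+p}$, so that $Z_qSz=(A_qx+B_qu_q,Cx)$.
With $F=\col(I,F_1,\dots,F_N)$ define
\begin{equation}\label{eq:Y}
\begin{gathered}
Y=FPF^\top+\diag(0,I_{Nm}),\qquad
\Omega_q=\begin{bmatrix}-Q_q^\top&-PC^\top\\ CP&I_p\end{bmatrix},\\
\Lambda_q=-YS^\top Z_q^\top\Omega_q^{-1} .
\end{gathered}
\end{equation}
We have $Y\succ0$ and $\Omega_q+\Omega_q^\top\succ0$.
The first $n$ columns of $Y$ are $FP$, so the first $n$ rows of $YS^\top Z_q^\top$ are $[\,Q_q^\top\ \ PC^\top]$.
Consequently
\begin{equation}\label{eq:top}
\begin{bmatrix}I_n&0\end{bmatrix}\Lambda_q=\begin{bmatrix}I_n&0\end{bmatrix}.
\end{equation}
The subspace $\mathcal Y=\im YS^\top$ has dimension $Nn+p$ and contains $\im\Lambda_q$.
By \eqref{eq:top}, the map $z\mapsto x$ takes $\mathcal Y$ onto $\R^n$.
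Choose a matrix $\Xi$ with $(N-1)n+p$ rows such that $x$ and $\xi=\Xi z$ are coordinates on $\mathcal Y$.
Each $u_q$ is then a linear function of $(x,\xi)$, and we set
\begin{equation}\label{eq:design2}
\dot\xi=\Xi\Lambda_\sigma\begin{bmatrix}\dot x\\-e\end{bmatrix},\qquad u=u_\sigma(x,\xi).
\end{equation}
In the realisation of Remark~\ref{rem:vel}, the dynamics between switches consist only of integrators driven by the error.

\begin{prop}\label{prop:design2}
The compensator \eqref{eq:design2}, of order $(N-1)n+p$, solves Problem~\ref{prob:ss} and satisfies \eqref{eq:L1}.
\end{prop}

\begin{proof}
Let $\tilde S$ be the matrix \eqref{eq:S} of the perturbed system.
Let $z(t)\in\mathcal Y$ have coordinates $(x(t),\xi(t))$, and put $\rho=\tilde Sz-\col(0,r)$.
Then $Z_\sigma\rho=(\dot x,-e)$.
By \eqref{eq:top} and \eqref{eq:design2}, the vectors $\dot z$ and $\Lambda_\sigma Z_\sigma\rho$ of $\mathcal Y$ have the same coordinates.
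Thus
\[
\dot z=\Lambda_\sigma Z_\sigma\rho,\qquad
\dot\rho=S\Lambda_\sigma Z_\sigma\rho+(\tilde S-S)\Lambda_\sigma Z_\sigma\rho .
\]
In the inner product defined by $(SYS^\top)^{-1}$ we have, for some $a>0$,
\[
\langle\rho,S\Lambda_qZ_q\rho\rangle=-(Z_q\rho)^\top\Omega_q^{-1}Z_q\rho\le-a|Z_q\rho|^2 .
\]
This inequality is only semidefinite, so it cannot absorb the perturbation.
We use instead the norm $\|\cdot\|$ of Lemma~\ref{lem:length} in the Appendix, with $D_q=S\Lambda_q$.
If $\tilde S-S$ is small, then almost everywhere
\[
\frac d{dt}\|\rho\|\le-|Z_\sigma\rho|+\|(\tilde S-S)\Lambda_\sigma Z_\sigma\rho\|\le-\tfrac12|Z_\sigma\rho| .
\]
So $\int_0^\infty|Z_\sigma\rho|\le2\|\rho(0)\|$, which gives \eqref{eq:L1}.
It follows that $z$ has uniformly bounded variation and converges.
The error converges and is integrable, so its limit is zero.
\end{proof}

\section{Main Results: Solvability, minimal order and overshoot}\label{sec:main}

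Throughout this section, compensators belong to the class \eqref{eq:comp}.

\begin{theorem}[Solvability]\label{thm:solv}
Problem~\ref{prob:ss} is solvable if and only if $\Sigma$ is stabilisable and $S$ has full row rank.
In that case it has a solution that satisfies \eqref{eq:L1}.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:rank} and~\ref{prop:design1}.
\end{proof}

\begin{remark}\label{rem:struct}
Suppose that only some equations are uncertain, so that $\im[\Delta A_q\ \Delta B_q]\subset\mathcal D_q$ for given subspaces $\mathcal D_q$.
For a stabilisable system, steady-state tracking can be made robust against these perturbations if and only if
$\mathcal D_1\times\dots\times\mathcal D_N\times\R^p\subset\im S$.
For necessity, take $d_q\in\mathcal D_q$ in the proof of Proposition~\ref{prop:rank}.
For sufficiency, omit the filter from \eqref{eq:design1}, restrict $\hat d_q$ to $\mathcal D_q$ and project its update onto $\mathcal D_q$.
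Since $\omega\in\mathcal D_\sigma$, the proof of Proposition~\ref{prop:design1} is unchanged.
\end{remark}

\begin{theorem}[Inputs and order of the internal model]\label{thm:order}\mbox{}
\begin{enumerate}
\item[(a)] If a compensator of order $\nu$ solves Problem~\ref{prob:out}, then $N(n-m)+p\le n$ and $\nu\ge(N-1)n+p$.
This remains true if only the $A_q$ are perturbed and only periodic signals with a given minimum dwell time are admitted.
\item[(b)] If $S$ has full row rank and $\Sigma$ is quadratically stabilisable, then for each of Problems~\ref{prob:out} and~\ref{prob:ss} the least order of a solution is exactly $(N-1)n+p$.
\item[(c)] If $N(n-m)+p\le n$, then for every $C$ the hypotheses of (b) hold on an open set of tuples $(A_q,B_q)_{q\in\I}$ whose complement has measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Propositions~\ref{prop:inputs} and~\ref{prop:order}.
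Part (b) follows from (a) and Proposition~\ref{prop:design2}.

Both hypotheses of (b) are open conditions.
Let the rows of $B_q^\perp$ be a basis of the left kernel of $B_q$.
Since $N(n-m)<n$, the matrix $B^\perp=\col(B_1^\perp,\dots,B_N^\perp)$ has full row rank for almost all $(B_q)$.
Fix such a tuple.
The matrix $\Gamma=\col(B_1^\perp A_1,\dots,B_N^\perp A_N)$ is a surjective linear function of $A$.
The matrix $S$ has full row rank if and only if $\col(\Gamma,C)$ does, and by \eqref{eq:dim} this holds for almost all $\Gamma$.

Let the columns of $\bar B$ be a basis of $\ker B^\perp\ne\{0\}$, and put $\bar A=(B^\perp)^+\Gamma$, where $(B^\perp)^+$ is a right inverse.
Every $n\times n$ matrix equals $\bar A+\bar B\bar F$ for some $\Gamma$ and $\bar F$.
Hence $(\bar A,\bar B)$ is controllable for some $\Gamma$, and thus for almost all $\Gamma$.
For these, choose $\bar F$ with $\bar A+\bar B\bar F$ Hurwitz.
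Since $B_q^\perp(\bar A+\bar B\bar F-A_q)=0$, there are $F_q$ with $A_q+B_qF_q=\bar A+\bar B\bar F$ for all $q$.
The closed-loop matrices then coincide, and \eqref{eq:lmi} is solvable.
Fubini's theorem completes the proof of (c).
\end{proof}

Proposition~\ref{prop:mono} shows that a mode which first appears at a late time can reopen the error.
The filter \eqref{eq:filter} keeps a margin $w_q$ in reserve for each mode, which determines the sign of that error.

\begin{theorem}[Non-overshooting step response]\label{thm:over}
Let $\Sigma$ be stabilisable, let $S$ have full row rank, and let $\eta>0$.
Then Problem~\ref{prob:ss} has a solution with the following property.
For all sufficiently small perturbations, all $r$ and all admissible $\sigma$, the response from $x_0=0$, $\xi_0=0$ satisfies
\[
|e(t)-\phi_0(t)r|\le\eta\,\phi_0(t)|r|\qquad\text{for all }t\ge0,
\]
where the function $\phi_0$ takes values in $(0,1]$ and depends on neither $r$ nor the perturbation.
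In particular, $e_k(t)$ has the sign of $r_k$ for all $t\ge0$ whenever $|r_k|>\eta|r|$.
\end{theorem}

\begin{proof}
We use the compensator of Section~\ref{sec:est} and assume $|r|=1$ by linearity.
Then $w_j=\phi_jr$, where the scalars $\phi_j$ solve the positive system \eqref{eq:filter} with $\phi_j(0)=1$.
With $g=\phi_0+\phi_\sigma$ and $\tau_j(t)=\int_0^t\one_j$,
\begin{equation}\label{eq:phi}
\phi_j(t)=e^{-\alpha\tau_j(t)}+\alpha\beta\int_0^te^{-\alpha(\tau_j(t)-\tau_j(s))}g(s)\,ds>0 .
\end{equation}
By \eqref{eq:filterdec} we have $g\le N+1$.
So $\dot\phi_0\le\alpha(\frac12-\phi_0)$, and $\phi_0\le1$.

Using \eqref{eq:reg}, enlarge the constant $c$ in \eqref{eq:z}--\eqref{eq:del} so that also
\[
|z(0)|\le c\alpha,\qquad|\delta_q(0)|\le c\varepsilon,\qquad|\dot w|\le cg .
\]
Take $\eta_1\in(0,1]$ with $|C|\eta_1\le\eta$.
Choose, in this order,
\[
\alpha\le\min\Big\{\alpha_0,1,\gamma,\frac{\eta_1}{2c^2}\Big\},\qquad
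\kappa=\frac{\alpha\beta\eta_1}{2c},\qquad
\varepsilon\le\frac{\alpha\beta\kappa}{2c(2+c)},
\]
with $\varepsilon$ also small enough for Proposition~\ref{prop:design1}.
We claim that for all $t\geq 0$
\begin{equation}\label{eq:boot}
\bar z\le\eta_1\phi_0,\qquad|\delta_q|\le\kappa\phi_q,\quad q\in\I .
\end{equation}
All these functions are continuous, and the inequalities are strict at $t=0$.
Suppose that they hold on $[0,T]$.
There, \eqref{eq:om} gives $|\omega|\le\kappa g$, and \eqref{eq:del} gives $|f_q|\le c\varepsilon(2+c)g\le\alpha\beta\kappa g/2$.
Comparison with \eqref{eq:phi} yields
\begin{align*}
\bar z(T)&\le c^2\alpha e^{-\gamma T}+c\kappa\int_0^Te^{-\gamma(T-s)}g(s)\,ds\le\tfrac12\eta_1\phi_0(T),\\
|\delta_q(T)|&\le c\varepsilon e^{-\tau_q(T)}+\tfrac12\alpha\beta\kappa\int_0^Te^{-(\tau_q(T)-\tau_q(s))}g(s)\,ds\le\tfrac12\kappa\phi_q(T).
\end{align*}
Hence equality is never reached in \eqref{eq:boot}, and the claim follows.
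Finally, $|e-\phi_0r|=|C\tilde x|\le|C|\bar z\le\eta\phi_0$.
\end{proof}

For a single output and $\eta<1$, one compensator thus tracks all steps without overshoot.
The filter may have to be slow, and the admissible perturbation size depends on $\eta$.

The design of minimal order needs only a rank test and one set of linear matrix inequalities.

\begin{alg}[Synthesis]\label{alg}\mbox{}

\noindent\emph{(Inputs):} The matrices $A_q$, $B_q$ and $C$.

\noindent\emph{(Outputs):} A solution of Problem~\ref{prob:ss} of order $(N-1)n+p$, if Steps 1 to 3 succeed.
\begin{enumerate}
\item If \eqref{eq:dim} fails, stop: neither problem is solvable.
\item If $S$ does not have full row rank, stop: Problem~\ref{prob:ss} is not solvable.
\item Solve \eqref{eq:lmi}, which is linear in $P$ and $F_qP$.
If it is infeasible, stop. The design of Section~\ref{sec:est} still applies if $\Sigma$ is stabilisable.
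\item Compute $Y$, $\Omega_q$ and $\Lambda_q$ from \eqref{eq:Y}, and choose $\Xi$.
\item Implement \eqref{eq:design2} as in Remark~\ref{rem:vel}.
\end{enumerate}
\end{alg}

\section{Examples}\label{sec:ex}

\subsection{A system that needs a compensator of order ten}

The first example of \cite{WHSR} has $N=2$, $n=7$, $m=5$ and $p=3$, so $S$ is square of size $17$.
To see that it is invertible, let $S\col(x,u_1,u_2)=0$ with the matrices given there.
The equation $Cx=0$ gives $x_1=x_2=x_7=0$.
Rows $5$ and $6$ of $B_2$ vanish, so $5x_4=3x_6$ and $x_3=0$.
The entries $1,2,3,6,7$ of $A_1x$ are now zero, and the corresponding rows of $B_1$ are independent, so $u_1=0$.
The two remaining entries give $x_4=0$ and $x_5=x_6$.
Hence $x=0$ and $u_2=0$.

The feedback designed in \cite{WHSR} assigns a common eigenbasis with negative eigenvalues, which implies \eqref{eq:lmi}.
By Theorem~\ref{thm:order}(b), robust tracking of the three outputs needs a compensator of order at least $10$, and Algorithm~\ref{alg} provides one of that order.
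For either subsystem alone, the least order is $3$.

\subsection{A system without a robust linear compensator}

Let
\[
A_1=A_2=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\qquad
B_1=B_2=\begin{bmatrix}1\\0\end{bmatrix},\qquad
C=\begin{bmatrix}1&0\end{bmatrix}.
\]
The subsystems are identical, controllable and minimum phase, and $u=e$ gives monotonic tracking from every initial state.
However, $N(n-m)+p=3>2=n$.
By Theorem~\ref{thm:order}(a), no compensator \eqref{eq:comp} of any order maintains tracking under all small independent perturbations of $A_1$ and $A_2$, however large the dwell time.
If only the first state equation is uncertain, Remark~\ref{rem:struct} applies with $\mathcal D_q=\im B_q$, and robust tracking is possible.

\section{Conclusion}

We have characterised robust steady-state tracking under arbitrary switching, for linear compensators that measure the state and the mode and may be reset.
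Under unstructured uncertainty the plant needs $N(n-m)+p\le n$.
Every subsystem after the first raises the lower bound on the compensator order by $n$, and this bound is attained for almost every plant that satisfies the inequality.
Non-overshooting step responses can be made robust, while for $N\ge2$ monotonic responses cannot.

For the weaker Problem~\ref{prob:out}, our results decide solvability for every system that violates \eqref{eq:dim} and for almost every system that satisfies it.
The remaining exceptional systems are open, as is the question of when that problem has a reset-free solution.
The least order is also open for systems that are stabilisable but not quadratically stabilisable.
The lower bounds make no claim about nonlinear controllers, such as adaptive or sliding-mode laws.

\section{Appendix}

The following lemma adapts the known fact that iterations of finitely many paracontracting matrices have bounded length \cite{VEB}; see also \cite{GT} for relaxed projections.
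We include a proof for completeness.

\begin{lemma}\label{lem:length}
Let $D_q$ and $Z_q$, $q\in\I$, be matrices such that, for some inner product and some $a>0$,
\[
\langle\rho,D_qZ_q\rho\rangle\le-a|Z_q\rho|^2\qquad\text{for all }\rho,\ q .
\]
Then there are a norm $\|\cdot\|$ and $h>0$ such that
\[
\|\rho+sD_qZ_q\rho\|\le\|\rho\|-s|Z_q\rho|\qquad\text{for all }\rho,\ q\text{ and }0\le s\le h .
\]
\end{lemma}

\begin{proof}
In this proof $|\rho|$ is the norm of the given inner product.
For small $h>0$ the matrices $\Theta_q=I+hD_qZ_q$ satisfy
\begin{equation}\label{eq:para}
|\Theta_q\rho|^2\le|\rho|^2-ah|Z_q\rho|^2 .
\end{equation}
We show by induction on the size of $\mathcal J\subset\I$ that there is a constant $c_{\mathcal J}$ with
\begin{equation}\label{eq:ind}
\sum_{i<k}|Z_{q_i}\rho_i|\le c_{\mathcal J}|\rho_0|,\qquad
|\rho_k-\rho_0|^2\le c_{\mathcal J}\big(|\rho_0|^2-|\rho_k|^2\big)
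\end{equation}
for all finite sequences $\rho_{i+1}=\Theta_{q_i}\rho_i$ with $q_i\in\mathcal J$.
The case of the empty set is trivial.

Let $\mathcal K=\bigcap_{q\in\mathcal J}\ker Z_q$.
Adding arbitrary vectors of $\mathcal K$ to $\rho$ in the hypothesis shows that $\im D_qZ_q\perp\mathcal K$ for $q\in\mathcal J$.
These $\Theta_q$ therefore fix $\mathcal K$ pointwise and preserve $\mathcal K^\perp$.
We may thus assume $\rho_0\in\mathcal K^\perp$, where $\max_{q\in\mathcal J}|Z_q\rho|$ is a norm.

Divide the sequence into consecutive blocks, each ending as soon as it has used all of $\mathcal J$.
The last block may be incomplete.
Before its final step a block uses a proper subset of $\mathcal J$.
By the induction hypothesis and \eqref{eq:para}, both estimates \eqref{eq:ind} hold within each block, with a uniform constant.

Consider a complete block starting at $\rho$, and let $\ell$ be the decrease of the squared norm over it.
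Each $q\in\mathcal J$ is used at some step $i$ of the block, so
\[
|Z_q\rho|\le|Z_q\rho_i|+|Z_q(\rho_i-\rho)|\le c\sqrt\ell .
\]
Hence $|\rho|^2\le c'\ell$, with uniform constants $c$ and $c'$.
Each complete block thus reduces the norm by a fixed factor, and a geometric series gives the first estimate in \eqref{eq:ind}.
Beyond the first complete block we have
$|\rho_k-\rho_0|^2\le4|\rho_0|^2\le4c'(|\rho_0|^2-|\rho_k|^2)$, which gives the second.

Now define
\[
\|\rho\|:=|\rho|+h\sup\sum_i|Z_{q_i}\rho_i|,
\]
where the supremum is over all finite index sequences in $\I$ and $\rho_0=\rho$.
By \eqref{eq:ind} this is finite, and it is a norm.
Prefixing the index $q$ to a sequence shows that $\|\Theta_q\rho\|\le\|\rho\|-h|Z_q\rho|$.
The assertion follows by convexity, since $\rho+sD_qZ_q\rho=(1-s/h)\rho+(s/h)\Theta_q\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CGMS} D.~Carnevale, S.~Galeani, L.~Menini and M.~Sassano.
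Robust hybrid output regulation for linear systems with periodic jumps: semiclassical internal model design.
\emph{IEEE Trans. Automat. Control}, 62, 2017.

\bibitem{Dav} E.~J. Davison.
The robust control of a servomechanism problem for linear time-invariant multivariable systems.
\emph{IEEE Trans. Automat. Control}, 21:25--34, 1976.

\bibitem{DeC} G.~de~Carolis et al.
Robust hybrid output regulation for linear systems with periodic jumps: the non-semiclassical case.
arXiv:1903.00275, 2019.

\bibitem{FW} B.~A. Francis and W.~M. Wonham.
The internal model principle of control theory.
\emph{Automatica}, 12:457--465, 1976.

\bibitem{GSHW} H.~Gernandt, P.~Schmitz, M.~C. Honecker and K.~Worthmann.
Data informativity for robust feedback rectification of switched linear systems.
arXiv:2611.27278, 2026.

\bibitem{GT} C.~S. G\"unt\"urk and N.~T. Thao.
Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements.
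arXiv preprint, 2019.

\bibitem{HB} H.~Haimovich and J.~H. Braslavsky.
Sufficient conditions for the genericity of feedback stabilisability of switching systems via Lie-algebraic solvability.
arXiv:1109.3070, 2011.

\bibitem{HM} J.~P. Hespanha and A.~S. Morse.
Switching between stabilizing controllers.
\emph{Automatica}, 38:1905--1917, 2002.

\bibitem{HGWTR} M.~C. Honecker, H.~Gernandt, K.~Wulff, C.~Trunk and J.~Reger.
Feedback rectifiable pairs and stabilization of switched linear systems.
arXiv:2308.10591, 2023.

\bibitem{KPKC} I.~Kaminer, A.~M. Pascoal, P.~P. Khargonekar and E.~E. Coleman.
A velocity algorithm for the implementation of gain-scheduled controllers.
\emph{Automatica}, 31:1185--1191, 1995.

\bibitem{Kato} T.~Kato.
On the adiabatic theorem of quantum mechanics.
\emph{J. Phys. Soc. Japan}, 5:435--439, 1950.

\bibitem{Lib} D.~Liberzon.
\emph{Switching in Systems and Control}.
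Birkh\"auser, 2003.

\bibitem{MT} L.~Marconi and A.~R. Teel.
Internal model principle for linear systems with periodic state jumps.
\emph{IEEE Trans. Automat. Control}, 58, 2013.

\bibitem{MB} K.~R. Muske and T.~A. Badgwell.
Disturbance modeling for offset-free linear model predictive control.
\emph{J. Process Control}, 12:617--632, 2002.

\bibitem{NTSF} L.~Ntogramatzidis, J.-F. Tr\'egou\"et, R.~Schmid and A.~Ferrante.
Globally monotonic tracking control of multivariable systems.
\emph{IEEE Trans. Automat. Control}, 61, 2016.

\bibitem{SN} R.~Schmid and L.~Ntogramatzidis.
A unified method for the design of nonovershooting linear multivariable state-feedback tracking controllers.
\emph{Automatica}, 46:312--321, 2010.

\bibitem{SWMWK} R.~Shorten, F.~Wirth, O.~Mason, K.~Wulff and C.~King.
Stability criteria for switched and hybrid systems.
\emph{SIAM Review}, 49:545--592, 2007.

\bibitem{VEB} A.~Vladimirov, L.~Elsner and W.-J. Beyn.
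Stability and paracontractivity of discrete linear inclusions.
\emph{Linear Algebra Appl.}, 312:125--134, 2000.

\bibitem{WH} X.~Wang and F.~Han.
Robust coordination control of switching multi-agent systems via output regulation approach.
\emph{Kybernetika}, 47:755--772, 2011.

\bibitem{WHSR} K.~Wulff, M.~C. Honecker, R.~Schmid and J.~Reger.
Non-overshooting output shaping for switched linear systems under arbitrary switching using eigenstructure assignment.
arXiv preprint, October 2024.

\bibitem{WWS} K.~Wulff, F.~Wirth and R.~Shorten.
On the stabilisation of a class of SISO switched linear systems.
In \emph{Proc. 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{YW} C.~Yuan and F.~Wu.
Almost output regulation of switched linear dynamics with switched exosignals.
\emph{Int. J. Robust Nonlinear Control}, 27, 2017.

\bibitem{ZPC} E.~Zattoni, A.~M. Perdon and G.~Conte.
The output regulation problem with stability for linear switching systems: a geometric approach.
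\emph{Automatica}, 49, 2013.

\end{thebibliography}

\end{document}
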